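# Transfer without Overwriting: A Polynomial Separation between Leaky LoRA and Unit-Wise Fine-Tuning in a Teacher–Student Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Can Low-Rank Adaptation (LoRA) achieve anything in continual learning that well-tuned full fine-tuning cannot? We prove that it can, in a two-task teacher–student model with $N$-dimensional Gaussian inputs, normalized hidden units and a Hermite activation of degree $k\ge3$. The student has specialized to the $M$ features of Task 1 and has a fixed number of random spare units. The features of Task 2 are correlated with those of Task 1.

We first consider online methods that move each unit along its own stochastic gradient, with bounded readouts and step sizes $O(1/N)$. They may use masks, penalties and replay, and may tune all of these adaptively with knowledge of both teachers. No such method solves both tasks in fewer than $N^{2-1/(k-1)-o(1)}$ steps. In contrast, given $M$ spare units, rank-$M$ LoRA with a fixed, slightly *leaky* mask solves both tasks to any fixed accuracy from $O(N)$ samples, without replay. At each rank $L\le M$ it approaches the smallest Task 2 error that any rank-$L$ update can represent, with arbitrarily little forgetting.

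We also prove a qualitative counterpart for unnormalized error-function networks with symmetric initial conditions and prescribed readouts. An exact mask never leaves the unspecialized regime, whereas a brief leak leads to global convergence of the population dynamics.

## 1 Introduction

A pretrained network is useful because its features make new tasks easier to learn. Fine-tuning collects this benefit by modifying those features, which is also how earlier tasks are forgotten. LoRA (Hu et al., 2022) is often reported to soften the conflict (Biderman et al., 2024). Whether the advantage is intrinsic is disputed: Liu, Wang and Zhang (2026) find empirically that full fine-tuning has the better learning–forgetting trade-off once its learning rate is tuned.

Marchetta et al. (2026) studied LoRA in a two-task teacher–student model. They observed that, after the student has specialized to Task 1, LoRA forgets as much as full fine-tuning. Their State-Dependent Gradient Masking (SDGM) prevents this by freezing the important units, but the remaining units then face a long plateau. In this regime the mask appears to supply all the protection, and the factorization only a delay. This raises the question: *must a network overwrite its old features in order to benefit from them, and does the low-rank parameterization change the answer?*

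We answer both parts in a version of their model whose features are hard to learn from scratch. If each unit follows its own gradient, then for a long time the information in an old unit helps only that unit. It can keep its Task 1 feature or move to the related Task 2 feature, while the spare units learn nothing. LoRA escapes this choice because several units share one adapter direction. A small nonzero entry in the mask lets an old unit guide a spare unit to the new feature while barely moving itself.

**Main contributions.** The first three results concern normalized Hermite networks of fixed width.

- **A barrier for unit-wise fine-tuning.** For $N^{2-1/(k-1)-o(1)}$ steps, a unit-wise method that retains Task 1 gains nothing on Task 2 beyond retraining the readout (Theorem 1).
- **Transfer without overwriting.** Leaky LoRA, with adapter and readout trained together from zero, learns Task 2 from $O(N)$ samples and keeps the Task 1 error small throughout (Theorem 3).
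- **The exact role of rank.** Each unit of rank buys one new feature, up to the teacher width, and no update of the same rank does better (Proposition 4).
- **Error-function networks.** With symmetric initial conditions, exact SDGM never specializes in the high-dimensional limit. With prescribed readouts, a brief leak makes the population flow converge to the Task 2 teacher (Theorem 5).

## 2 Related Work

**High-dimensional learning dynamics.** The order-parameter description of online learning is due to Saad and Solla (1995), among others, and was made rigorous by Goldt et al. (2019). Lee et al. (2021, 2022) applied it to continual learning and identified the competition between re-using old units and activating new ones. Theorem 1 turns that competition into a sample-complexity bound.

**Lower bounds for SGD.** Ben Arous et al. (2021) showed that online SGD needs about $N^{k-1}$ samples to learn one feature of information exponent $k\ge3$ from a random start. Jones-McCormick et al. (2025) showed that a correlated start reduces this to nearly linear order, without considering retention of the source task. Barzilai and Shamir (2026) extended the lower bound to multi-index models, assuming a random first layer and a bounded gradient condition number. Like them, we measure progress by alignment with a subspace. These lower bounds do not cover our setting, where some units already know the target approximately, move during training, and share samples and residuals with the others.

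**Theoretical analyses of LoRA.** Dayi and Chen (2024) and Nwemadji et al. (2026) study how quickly rank-one fine-tuning learns a new task. Duranthon et al. (2026) analyze a solvable attention model, and Xu et al. (2026) describe forgetting at minimizers of a regularized objective. Waber et al. (2026) separate symmetry-aware from untied training on a single task. We know of no earlier polynomial separation between LoRA and full fine-tuning for learning a task while retaining another. Our mask interpolates between two matrices used by Marchetta et al. (2026): their SDGM mask and their cyclic initialization of the up-projection.

## 3 Continual Learning with Spare Units: Problem Setting

Inputs are independent samples $\xi\sim\mathcal N(0,I_N)$. We absorb the usual factor $N^{-1/2}$ into the weights. All widths and ranks stay fixed as $N\to\infty$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Gaussian $L^2$ norms.

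Except in Section 5.3, the activation is $g=\mathrm{He}_k/\sqrt{k!}$ with $k\ge3$. For unit vectors $u,w$,

$$
\mathbb E[g(u\cdot\xi)g(w\cdot\xi)]=(u\cdot w)^k,\qquad 
\mathbb E[g(w\cdot\xi)g'(u\cdot\xi)\xi]=k(u\cdot w)^{k-1}w. \tag{1}
$$

**Teachers and task similarity.** The matrices $W^\dagger,W^\ddagger\in\mathbb R^{M\times N}$ have orthonormal rows and satisfy $W^\dagger(W^\ddagger)^T=cI_M$, with $0<c<1$. Task 1 ($\dagger$) and Task 2 ($\ddagger$) have targets

$$y^*=\sum_{m=1}^M g(W^*_m\cdot\xi).$$

Marchetta et al. give Task 2 the opposite sign, which only changes the sign of its readout. Let $E$ be the span of all teacher rows.

**Student.** The student has weights $J\in\mathbb R^{K\times N}$ and one readout per task:

$$
\phi(\xi;J,h)=\sum_{j=1}^K h_j\,g(u_j\cdot\xi),\qquad u_j=\frac{J_j}{|J_j|},\qquad
\epsilon^*=\tfrac12\|\phi(\cdot\,;J,h^*)-y^*\|^2 .
$$

For every method, the norm $|J_j|$ is treated as a constant in the backward pass, as in projected SGD and in DoRA (Liu et al., 2024).

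**State at the task switch.** We assume that the weights $J_s$ are specialized. The *old* rows $m\le M$ are the normalizations of $W^\dagger_m+n_m/N$, where the perturbation represents a residual training error. The *spare* rows $j>M$ equal $n_j$. All the $n_j$ are independent and uniform on the unit sphere. The Task 1 readout is $1$ on the old units and $0$ on the spare units, so $\epsilon^\dagger=o(1)$.

By (1), retraining only the Task 2 readout gives error $Me_c+o(1)$, where

$$e_c=\tfrac12(1-c^{2k}).$$

**Unit-wise methods.** Fix $H<\infty$. Before each step, a *unit-wise method* chooses:

- a task $*\in\{\dagger,\ddagger\}$;
- a readout $h\in[-H,H]^K$ and step sizes $\eta_j\in[-H,H]$;
- vectors $e_j\in E$ with $|e_j|\le H/N$, where $e_j=0$ for spare units.

These choices may depend on the entire past and on both teachers. The method then draws a fresh input and updates all units:

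$$
u_j^+=\frac{u_j+b_j\xi+e_j}{|u_j+b_j\xi+e_j|},\qquad 
b_j=-\frac{\eta_j}{N}\Delta\,g'(u_j\cdot\xi),\qquad \Delta=\phi(\xi;J,h)-y^*. \tag{2}
$$

Full fine-tuning with bounded readouts is the case $\eta_j=\eta h_j$. The class also contains hard and soft unit masks, arbitrary bounded learning-rate schedules, and replay of fresh Task 1 data. The vectors $e_j$ cover unit-wise quadratic penalties centred at $W^\dagger$, an idealized form of elastic weight consolidation (Kirkpatrick et al., 2017).

## 4 A Barrier for Unit-Wise Fine-Tuning

When $K\ge2M$, the student can represent both tasks exactly. The next theorem shows that unit-wise training takes a long time to use this capacity.

**Theorem 1.** *Fix $k\ge3$, $c\in(0,1)$, $K\ge M$, $H$ and $\delta\in(0,\frac12)$, and put*

$$T=N^{2-\frac1{k-1}-\delta}.$$

*For every unit-wise method, with probability $1-o(1)$, the following hold at all steps $t\le T$ and for all readouts $h^\dagger,h^\ddagger\in\mathbb R^K$:*

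$$
\epsilon^\dagger+\epsilon^\ddagger\ \ge\ \frac{M(1-c)}2-o(1),\qquad
\epsilon^\ddagger\ \ge\ Me_c-C\sqrt{\epsilon^\dagger}-o(1). \tag{3}
$$

*Here $C=C(k,M)$, and the $o(1)$ terms are uniform over methods.*

Thus the two tasks cannot both be solved, and any improvement over readout retraining costs forgetting. The exponent is $3/2-\delta$ for $k=3$ and tends to $2-\delta$ as $k$ grows. The reason is that spare units remain isolated.

**Proposition 2.** *In the setting of Theorem 1, fix a spare unit $i$ and let $V_t$ be the span of $E$ and all other units at step $t$. With probability $1-o(1)$,*

$$\max_{t\le T}|P_{V_t}u_i(t)|^2\le N^{-\frac1{k-1}-\frac\delta2}.$$

**Why spare units stay isolated.** The mean gradient on a spare unit is weak, as in learning from scratch. Two further effects must be controlled here.

First, all units see the same sample, so their noise could synchronize them. An inequality for Hermite polynomials shows that this noise destroys more overlap than it creates.

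Second, the other units may become nearly dependent and then separate, which rotates $V_t$ quickly. An adaptive method could try to steer these rotations toward the spare unit. However, each rotation increases the volume spanned by the units. That volume is at most one and can shrink only slowly, so the total rotation is limited.

Appendices B and C give the proofs.

## 5 Stability and Plasticity with a Leaky Mask

### 5.1 A Small Leak Removes the Barrier

Let $L\le M$ and $K\ge M+L$. Define $\Omega_\lambda\in\mathbb R^{K\times L}$ by

$$(\Omega_\lambda)_{M+m,m}=1,\qquad(\Omega_\lambda)_{m,m}=\lambda\qquad(m\le L),$$

with all other entries zero. For $K=2M$ and $L=M$, the matrix $\Omega_0$ is the SDGM mask and $\Omega_1$ is the cyclic initialization of Marchetta et al.

*Leaky LoRA* sets $J=J_s+\Omega_\lambda A$ and freezes $h^\dagger$. Starting from $A=0$ and $h^\ddagger=0$, it runs online SGD on Task 2:

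$$
A_m^+=A_m-\frac\eta N\Delta\sum_j(\Omega_\lambda)_{jm}\frac{h^\ddagger_j\,g'(u_j\cdot\xi)}{|J_j|}\,\xi,\qquad
(h^\ddagger_j)^+=h^\ddagger_j-\frac\eta N\Delta\,g(u_j\cdot\xi). \tag{4}
$$

Both tasks are evaluated with the same merged weights $J$.

**Theorem 3.** *Fix $k\ge3$, $c\in(0,1)$, $1\le L\le M$, $K\ge M+L$ and $\delta>0$. For every sufficiently small $\lambda>0$ there are $\eta,\alpha>0$, independent of $N$, with the following property. For large $N$, with probability at least $1-\delta$, leaky LoRA satisfies*

$$\max_{t\le\alpha N}\epsilon^\dagger(t)\le\delta,\qquad \epsilon^\ddagger(\lfloor\alpha N\rfloor)\le(M-L)e_c+\delta .$$

At $L=M$, both errors are at most $\delta$ after $O(N)$ samples. By Theorem 1, for small $\delta$ every unit-wise method needs polynomially more, even with replay.

The old unit's gradient is informative because its overlap with the new feature is $c$. Through the shared row of $A$, this gradient gives the spare unit an overlap that does not vanish with $N$. The spare unit's own gradient then takes over, and the old unit moves by only $O(\lambda)$. Giving the old unit a small learning rate in full fine-tuning cannot imitate this, since that method is unit-wise. The proof is in Appendix D.

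### 5.2 Adapter Rank and Optimal Transfer

**Proposition 4.** *Let $L\le M$. With probability $1-o(1)$, every $J=J_s+BA$ with nonzero rows and $\operatorname{rank}(BA)\le L$ satisfies, for every readout,*

$$\epsilon^\ddagger\ge(M-L)e_c-o(1).$$

Together with Theorem 3, this determines the optimal Task 2 error. It decreases linearly in the rank and reaches zero exactly at the teacher width. The optimum can be approached with arbitrarily little forgetting. On the same scale, a unit-wise method that retains Task 1 does no better than rank zero.

### 5.3 Error-Function Networks

We now use the architecture of Marchetta et al.: $g(x)=\operatorname{erf}(x/\sqrt2)$, with unnormalized preactivations $J_j\cdot\xi$. Take $M\ge2$, $K=2M$, $L=M$ and $c\in(0,1)$. The old rows of $J_s$ equal $W^\dagger$, the spare rows are zero, and $A(0)=0$.

**Theorem 5.**

*(a) Use the mask $\Omega_0$ and an initial Task 2 readout that is constant on the old units. For all learning rates, the order-parameter equations of Marchetta et al. (2026, Appendix C) give $\inf_{\tau\ge0}\epsilon^\ddagger(\tau)>0$.*

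*(b) Hold the spare Task 2 readouts at $1$. During one time window, use $\Omega_\lambda$ and set the old Task 2 readouts to $\lambda$. Outside it, use $\Omega_0$ and set them to $0$. For every sufficiently small $\lambda>0$, the window can be chosen so that gradient flow on $A$ has $\epsilon^\ddagger\to0$. The Task 1 error is $O(\lambda^2)$ in the window and zero outside it. Consequently, for every $\delta>0$, online SGD reaches $\epsilon^\ddagger\le\delta$ and $\epsilon^\dagger=0$ from $O(N)$ samples with probability at least $1-\delta$.*

Part (a) rests on exact symmetry and is not a polynomial lower bound. It is consistent with the eventual escape seen by Marchetta et al., whose experiments perturb the teacher readouts. Part (b) shows that the old features suffice to break the symmetry, and that they do so in the right direction. The proof is in Appendix E.

## 6 Discussion and Conclusions

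In the Hermite model, the stability–plasticity conflict survives spare capacity, replay and adaptive tuning. It arises because unit-wise SGD does not pass features between units. A shared adapter does pass them, provided that the mask leaks. Low-rank adaptation therefore has a benefit that cannot be reduced to a smaller effective learning rate.

The scope of the separation is specific. The class (2) excludes momentum, minibatches and differentiation through the normalization. It also excludes sample reuse, which can circumvent information-exponent bounds (Dandi et al., 2024), and explicit copying of units, as in Net2Net (Chen et al., 2016). The upper bound concerns the leaky mask, not LoRA with a generic initialization, and its constant $\alpha$ may be large. We assume the specialized state instead of deriving it from Task 1 training. We do not know whether the exponent in Theorem 1 is sharp.

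## Appendix A: Gaussian Computations

**(G1)** Let $u$ be a unit vector, $V$ a subspace and $\rho=|P_Vu|$. Let $F_1$ depend only on $P_V\xi$ and $F_2$ only on $u\cdot\xi$. If one of them has no Hermite component of degree below $j$, then Mehler's formula gives

$$|\mathbb E F_1F_2|\le\rho^j\|F_1\|\|F_2\|.$$

**(G2)** Consider polynomials of bounded degree in boundedly many independent standard Gaussians. They form a finite-dimensional space, so any two fixed $L^p$ norms with $p<\infty$ are comparable, and $\|\nabla P\|\le C\|P\|$. Where the variables are at most $\log N$ in size, $|P|\le(\log N)^C\|P\|$. A product of nonzero polynomials is nonzero, so compactness also gives $\|PQ\|\asymp\|P\|\|Q\|$.

**(G3)** The polynomial $gg'$ is odd. Its linear Hermite component is $kx$, because $\mathbb E[xgg']=\mathbb E[g'^2+gg'']=k$. Its top component has squared norm $\frac k2\binom{2k}k$, which exceeds $3k^2$ for $k\ge3$. Hence

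$$\vartheta:=\frac{2k}{\|gg'\|}<1.$$

**(G4)** Let $\Pi$ be an orthogonal projector and $\Pi^*=W^*\Pi(W^*)^T$. A predictor that depends only on $\Pi\xi$ has error at least

$$\mathcal E^*(\Pi):=\tfrac12\|y^*-\mathbb E[y^*\mid\Pi\xi]\|^2=\tfrac12\Big(M-\sum_{p,q}(\Pi^*_{pq})^k\Big).$$

The equality again follows from Mehler's formula.

## Appendix B: Isolation of a Spare Unit

We prove Proposition 2. The notation $\tilde O$ hides powers of $\log N$, uniformly over methods. In Steps 1–4, expectations and norms are conditional on the past.

Write $u=u_i$, $b=b_i$, $h=h_i$, $X=P_Vu$ and $\rho=|X|$. Decompose $\xi=\xi_V+\xi_\perp$ along $V$ and $V^\perp$, and put $x=u\cdot\xi$ and $x'=u\cdot\xi_\perp$. Then

$$\Delta=hg(x)+\Delta_0,$$

where $\Delta_0$ is a centred polynomial in $\xi_V$.

Call a step *good* if $|P_{V+\mathbb Ru}\xi|\le\log N$ and $\big||\xi|^2-N\big|\le\sqrt N\log N$. A step is bad with probability $N^{-\omega(1)}$. On a good step, all $b_j$ are $\tilde O(1/N)$ and all denominators in (2) are $1+\tilde O(1/N)$.

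### Step 1: Geometry of one update

Let $G$ be the Gram matrix of the vectors $P_{E^\perp}u_j$, $j\ne i$. Hadamard's inequality gives $\det G\le1$. Initially $\det G\ge N^{-2M}/2$ with probability $1-o(1)$. This event is independent of $u$, and we condition on it.

While $G$ is invertible, there is a unique $s\in V\cap E^\perp$ with $s\cdot u_j=b_j$ for all $j\ne i$. It has the form $s=\Delta\psi$, where $\psi$ is a linear combination of the functions $g'(u_j\cdot\xi)$, $j\neq i$, with vector coefficients determined by the past.

The map $v\mapsto v+(s\cdot v)\xi$ fixes $E$ and sends $V$ onto the next subspace $V^+$. If $s\neq0$, put $f=s/|s|$. Then $V^+$ is spanned by $V\cap f^\perp$ and the vector $(1+s\cdot\xi)f+|s|\xi_\perp$. The squared length of this vector is

$$\Upsilon=(1+s\cdot\xi)^2+|s|^2|\xi_\perp|^2 .$$

Before normalization, $\det G$ is therefore multiplied by $\Upsilon$. Moreover, for every vector $z$,

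$$
|P_{V^+}z|^2=|P_Vz|^2+\frac{2(1+s\cdot\xi)(s\cdot z)(\xi_\perp\cdot z)+|s|^2(\xi_\perp\cdot z)^2-|\xi_\perp|^2(s\cdot z)^2}{\Upsilon}. \tag{5}
$$

Both statements also hold for $s=0$.

### Step 2: Rotation creates volume

We have $2s\cdot\xi\ge-N|s|^2/4-4|\xi_V|^2/N$. On a good step $|\xi_\perp|^2\ge N/2$, so $\Upsilon\ge1+N|s|^2/4-\tilde O(1/N)$. Consequently

$$\log\det G^+-\log\det G\ge\log(1+N|s|^2/4)-\tilde O(1/N). \tag{6}$$

In particular, good steps preserve invertibility.

Define $\theta^2=N\,\mathbb E|s|^2$. By (G2) and the Paley–Zygmund inequality, $N|s|^2\ge\theta^2/2$ with probability bounded below. Hence

$$\min(\theta^2,1)\le C\,\mathbb E\big[\mathbf 1_{\rm good}\log(1+N|s|^2/4)\big]. \tag{7}$$

### Step 3: Change of the overlap

Take $z=u+b\xi$, so that $\rho_+^2=|P_{V^+}z|^2/|z|^2$. On a good step,

$$
\begin{aligned}
|P_Vz|^2&=\rho^2+2bX\cdot\xi+\tilde O(N^{-2}),\\
\xi_\perp\cdot z&=x'+Nb+\tilde O(N^{-1/2})=\tilde O(1),\\
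|z|^{-2}&=1-2bx-b^2|\xi|^2+\tilde O(N^{-2}).
\end{aligned}
$$

Since $V^+\subset V+\mathbb R\xi_\perp$, these estimates give

$$\rho_+^2\le\rho^2+\tilde O(1/N). \tag{8}$$

We need a finer bound when $\theta\le N^{-\delta/8}$. Put $\sigma=s\cdot u=\Delta\psi_X$, where $\psi_X=\psi\cdot X$. By (G2), on a good step,

$$|s|=\tilde O(\theta N^{-1/2}),\qquad \Upsilon=1+\tilde O(\theta),\qquad s\cdot z=\sigma+\tilde O(\theta N^{-3/2}).$$

The fraction in (5) is thus at most

$$2\sigma(x'+Nb)-(1-o(1))N\sigma^2+\tilde O\big(|\sigma|(\theta+N^{-1/2})+\theta N^{-3/2}+\theta^2/N\big).$$

By the arithmetic–geometric mean inequality, the last term is at most $N\sigma^2/\log N+\tilde O(\theta^2/N+N^{-2})$. Multiplying by $|z|^{-2}$ gives

$$
\begin{aligned}
\rho_+^2-\rho^2\le{}&2b\,(X-\rho^2u)\cdot\xi+2\sigma x'+2N\sigma b\\
&-(1-o(1))N(\sigma^2+\rho^2b^2)+\tilde O(\theta^2/N+N^{-2}).
\end{aligned}\tag{9}
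$$

The $o(1)$ can be taken deterministic. All polynomials on the right have norm $O(1)$, and $\rho_+\le1$. We may therefore take unrestricted expectations in (9) at a cost of $N^{-\omega(1)}$.

### Step 4: Shared noise does not synchronize

Assume $\rho=o(1)$. Below, $g$ and $g'$ are evaluated at $x$. Expanding $\Delta=hg+\Delta_0$ and applying (G1) and (G2),

$$
\begin{aligned}
\|b\|^2&=(1+O(\rho))\frac{\eta_i^2}{N^2}\big(h^2\|gg'\|^2+k\|\Delta_0\|^2\big),\\
\|\sigma\|^2&=(1+O(\rho))\big(h^2\|\psi_X\|^2+\|\Delta_0\psi_X\|^2\big).
\end{aligned}\tag{10}
$$

We bound the first three terms of (9) in turn.

The vector $w=X-\rho^2u$ is orthogonal to $u$, and $|w|\le\rho$. Gaussian integration by parts and (G1) give

$$|\mathbb E[b\,w\cdot\xi]|=\frac{|\eta_i|}N\big|\mathbb E[(w\cdot\nabla\Delta_0)g']\big|\le C\rho^k\|b\| .$$

Since $x'$ is independent of $\xi_V$, the same argument gives

$$|\mathbb E[\sigma x']|=|h|(1-\rho^2)\big|\mathbb E[\psi_Xg']\big|\le C\rho^{k-1}\|\sigma\| .$$

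The third term is the effect of the shared sample:

$$\mathbb E[\sigma b]=-\frac{\eta_i}N\,\mathbb E\big[h^2\psi_X\,g^2g'+\Delta_0^2\psi_X\,g'+2h\Delta_0\psi_X\,gg'\big].$$

Both $\psi_X$ and $g'$ have pure Hermite degree $k-1\ge2$. By (G1), (G2) and (10), the first two summands contribute $O(\rho^2\|\sigma\|\|b\|)$. By (G1) and (G3), the last contributes at most

$$2\frac{|\eta_ih|}N\|\Delta_0\psi_X\|(k\rho+C\rho^3).$$

Using (10) again, $|\mathbb E[\sigma b]|\le(\vartheta+O(\rho))\rho\|b\|\|\sigma\|$, and so

$$2N|\mathbb E[\sigma b]|\le(\vartheta+o(1))N\,Y^2,\qquad Y^2:=\|\sigma\|^2+\rho^2\|b\|^2 .$$

Because $\vartheta<1$, the explicit terms of (9) have total mean at most

$$C\rho^{k-1}Y-\tfrac12(1-\vartheta)NY^2\le C'\rho^{2k-2}/N.$$

For $\theta>N^{-\delta/8}$ we use (8) instead. In both cases,

$$\mathbb E[\rho_+^2]-\rho^2\le\frac{C\rho^{2k-2}}N+\tilde O\Big(\frac{N^{\delta/4}\min(\theta^2,1)}N+\frac1{N^2}\Big). \tag{11}$$

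### Step 5: Summation

Let $r^2=N^{-1/(k-1)-\delta/2}$. Let $t_*$ be the first time at which $\rho>r$, a bad step has occurred, or $\lfloor T\rfloor$ steps have been taken.

Sum (6) over the good steps before $t_*$ and use $\det G\le1$. Since $T\ge N$, inequality (7) gives

$$\mathbb E\sum_{t<t_*}\min(\theta_t^2,1)\le C\log N+\tilde O(T/N)=\tilde O(T/N).$$

Initially $\mathbb E\rho^2=O(1/N)$. Summing (11) therefore yields

$$
\frac{\mathbb E\rho_{t_*}^2}{r^2}\le\frac C{Nr^2}+\frac{CTr^{2k-4}}N+\tilde O\Big(\frac{N^{\delta/4}T}{N^2r^2}\Big)
=o(1)+CN^{-k\delta/2}+\tilde O(N^{-\delta/4}).
$$

Markov's inequality and a union bound over bad steps complete the proof. ∎

## Appendix C: Lower Bounds on the Generalization Errors

### Proof of Theorem 1

Apply Proposition 2 to every spare unit. Fix a time, a task and a readout. Write the residual as $F+\sum_{j>M}h_jg(u_j\cdot\xi)$, where $F$ contains the old units and the target.

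By (G1), any two of the functions $F$ and $g(u_j\cdot\xi)$, $j>M$, have correlation at most $r=o(1)$ in absolute value. The squared norm of the residual is therefore at least $(1-Kr)\|F\|^2$. Let $\Pi$ project onto the span of the old units. Then (G4) gives

$$\epsilon^*\ge\mathcal E^*(\Pi)-o(1).$$

Since $0\preceq\Pi^*\preceq I$, we have $\sum_{p,q}(\Pi^*_{pq})^k\le\operatorname{tr}[(\Pi^*)^2]\le\operatorname{tr}\Pi^*$. Thus

$$2\mathcal E^*(\Pi)\ge M-\operatorname{tr}\Pi^*.$$

Let $P^*$ project onto the rows of $W^*$. The operator norm of $P^\dagger+P^\ddagger$ is $1+c$, and $\operatorname{tr}\Pi\le M$. Hence $\operatorname{tr}\Pi^\dagger+\operatorname{tr}\Pi^\ddagger\le M(1+c)$, which proves the first inequality in (3).

For the second, note that

$$|\Pi-P^\dagger|_F^2\le2(M-\operatorname{tr}\Pi^\dagger)\le4\mathcal E^\dagger(\Pi).$$

The function $\mathcal E^\ddagger$ is Lipschitz in Frobenius norm, with a constant depending only on $k$ and $M$, and $\mathcal E^\ddagger(P^\dagger)=Me_c$. ∎

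### Proof of Proposition 4

Put $\bar c^2=1-c^2$, and let $\Pi$ project onto the span of the rows of $J_s$ and $BA$. It is the sum of the projector for $J_s$ and a projector of rank at most $L$. Therefore

$$\Pi^\ddagger=c^2I+\bar c^2\Gamma+o(1),\qquad0\preceq\Gamma\preceq I,\qquad\operatorname{tr}\Gamma\le L,$$

uniformly in $B$ and $A$.

Let $\gamma=\Gamma_{pp}$. From $\Gamma^2\preceq\Gamma$ we get $\sum_{q\ne p}|\Gamma_{pq}|^k\le\gamma-\gamma^2$. The binomial theorem gives

$$(c^2+\bar c^2\gamma)^k\le c^{2k}+(1-c^{2k}-\bar c^{2k})\gamma+\bar c^{2k}\gamma^2 .$$

Adding these bounds,

$$\sum_q(\Pi^\ddagger_{pq})^k\le c^{2k}+(1-c^{2k})\Gamma_{pp}+o(1).$$

Sum over $p$ and apply (G4). ∎

## Appendix D: Leaky Low-Rank Adaptation on Task 2

### Reduction to the population flow

With probability $1-o(1)$, the matrix $J_s$ is within $o(1)$ of an *ideal* state. In that state the old rows equal $W^\dagger$, and the spare rows are orthonormal and orthogonal to $E$. The *population flow* is the mean dynamics of (4) for this ideal state, in time $\tau=\eta t/N$. It does not depend on $N$.

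**Lemma 6.** *Suppose that the flow exists on $[0,\tau_1]$, with the rows of $J$ bounded away from zero. For every $\delta>0$, all sufficiently small $\eta$ and all large $N$, SGD stays within $\delta$ of the flow up to step $\tau_1N/\eta$, with probability at least $1-\delta$. The same holds for the protocol of Theorem 5(b), without the condition on the rows.*

*Proof.* Stop SGD when it leaves a small fixed tube around the flow. In the tube, the mean update consists of weight vectors and scalars with coefficients that are smooth functions of inner products and readouts. It is therefore Lipschitz in $(A,h^\ddagger,J_s)$, uniformly in $N$.

Each stochastic increment has second moment at most $C\eta^2/N$. The martingale part thus has total second moment at most $C\tau_1\eta$. By Doob's inequality and the discrete Gronwall lemma, the deviation is at most

$$Ce^{C\tau_1}\big(\sqrt{\tau_1\eta/\delta}+o(1)\big)$$

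with probability at least $1-\delta/2-o(1)$. Choose $\eta$ small. ∎

The errors are Lipschitz in the tube, so it suffices to prove Theorem 3 for the flow.

### Differential equations

By (1), units in mutually orthogonal subspaces do not interact. The flow and the errors therefore split into one block per teacher index.

An unpaired spare unit keeps readout zero. An unpaired old unit has readout $c^k(1-e^{-\tau})$, and its block error tends to $e_c$. The $L$ paired blocks are identical, so we study one and drop its index.

Let $n$ be the initial spare row and $a$ the adapter row. Put

$$u=\frac{n+a}{|n+a|},\quad w=\frac{W^\dagger+\lambda a}{|W^\dagger+\lambda a|},\quad q=u\cdot W^\ddagger,\quad p=u\cdot w,\quad\tilde c=w\cdot W^\ddagger .$$

Let $h$ and $\ell$ be the Task 2 readouts of the spare and old unit. Equation (1) gives

$$\dot h=q^k-h-\ell p^k,\qquad\dot\ell=\tilde c^k-\ell-hp^k,\qquad\dot a=|n+a|\,(\mathcal AW^\ddagger-\mathcal Bw-\mathcal Cu),$$

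where

$$\mathcal A=\omega_1q^{k-1}+\omega_2\tilde c^{k-1},\qquad\mathcal B=\ell(\omega_1p^{k-1}+\omega_2),\qquad\mathcal C=h(\omega_1+\omega_2p^{k-1}),$$

$$\omega_1=\frac{kh}{|n+a|^2},\qquad\omega_2=\frac{\lambda k\ell}{|n+a|\,|W^\dagger+\lambda a|}.$$

With $\lambda'=\lambda|n+a|/|W^\dagger+\lambda a|$, the overlaps satisfy

$$
\begin{aligned}
\dot q&=\mathcal A(1-q^2)-\mathcal B(\tilde c-pq),\\
\dot{\tilde c}&=\lambda'\big[\mathcal A(1-\tilde c^2)-\mathcal C(q-\tilde cp)\big],\\
\dot p&=\mathcal A(\tilde c-pq)-\mathcal B(1-p^2)+\lambda'\big[\mathcal A(q-\tilde cp)-\mathcal C(1-p^2)\big].
\end{aligned}\tag{12}
$$

### Phase 1: The old unit guides the spare unit

Fix a small $q_0=q_0(k,c)>0$. We show that for all small $\lambda$ the flow reaches $q=q_0$, with $|a|<1/2$ throughout. We also show that from time $1$ until then,

$$0<p<\tilde cq,\qquad0<h<q^k,\qquad c^k/2<\ell<\tilde c^k. \tag{13}$$

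*Entry.* On $[0,1]$, expand around $\lambda=0$. With $\ell_0=c^k(1-e^{-\tau})$, we find $\ell=\ell_0+O(\lambda)$, $q=\lambda q_1+O(\lambda^2)$ and $p=\lambda p_1+O(\lambda^2)$, where

$$q_1=k\int_0^\tau\ell_0(c^{k-1}-c\ell_0),\qquad p_1=k\int_0^\tau\ell_0(c^k-\ell_0).$$

Thus $q_1$ is increasing, and $0<p_1<cq_1$ for $\tau>0$. Also

$$h(1)=\lambda^k\int_0^1e^{\tau-1}(q_1^k-\ell_0p_1^k)\,d\tau+O(\lambda^{k+1}).$$

Hence (13) holds at time $1$.

*Persistence.* Suppose that $0<q\le q_0$, $|a|\le1/2$, and the non-strict form of (13) holds. Then $\tilde c=c+O(\lambda)$, and

$$\mathcal A\ge\lambda/C,\qquad0\le\mathcal B\le\tilde c\mathcal A,\qquad0\le\mathcal C\le q\mathcal A.$$

By (12), both $\dot q$ and $\dot{\tilde c}/\lambda'$ are at least $\mathcal A(1-\tilde c^2-q^2)\ge\mathcal A/C>0$. The flow points strictly inward on each boundary of (13):

- At $p=0$, we have $\dot p=(\tilde c\mathcal A-\mathcal B)+\lambda'(q\mathcal A-\mathcal C)\ge\lambda'q\omega_2\tilde c^{k-1}>0$.
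- At $p=\tilde cq$, we have $\mathcal B\ge\ell\tilde c^{k-1}\mathcal A$. The derivative of $p-\tilde cq$ is $-\mathcal B(1-\tilde c^2)+O(\lambda\mathcal A)<0$.
- At $h=0$, we have $\dot h\ge q^k(1-\tilde c^{2k})>0$. At $h=q^k$, we have $\dot h\le0$ while $\dot q>0$.
- At $\ell=c^k/2$, we have $\dot\ell>0$ for small $q_0$. At $\ell=\tilde c^k$, we have $\dot\ell\le0$ while $\dot{\tilde c}>0$.

Moreover, $|\dot a|\le C\mathcal A\le C'\dot q$, so $|a|\le C'q_0+O(\lambda)<1/2$. Since $\dot q\ge\lambda/C$, the level $q_0$ is reached in finite time.

### Phase 2: The spare unit converges

As $\lambda\to0$, every limit point of these exit states satisfies $|a|\le1/2$ and $h\le q_0^k$, and lies in

$$\mathcal R=\{q\ge q_0,\ \ 0\le p\le cq,\ \ 0\le h\le1,\ \ 0\le\ell\le c^k\}.$$

Run the $\lambda=0$ flow from such a point. In $\mathcal R$ we have $0\le\mathcal B\le c\mathcal A$. Equation (12) and the readout equations show that the vector field points weakly inward on every face, so $\mathcal R$ is invariant.

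The quantity $|n+a|^2-kh^2$ is conserved. For small $q_0$, this gives $1/8\le|n+a|^2\le k+9/4$ at all times.

The block error

$$e=\tfrac12(1+h^2+\ell^2)+h\ell p^k-hq^k-\ell c^k$$

satisfies $\dot e=-\dot h^2-\dot\ell^2-|n+a|^2|\dot u|^2$. By LaSalle's principle, every limit point is a critical point of $e$ in $\mathcal R$. We show that there is only one.

At a critical point,

$$h=\frac{q^k-c^kp^k}{1-p^{2k}}>0.$$

Hence $u$ is parallel to $q^{k-1}W^\ddagger-\ell p^{k-1}W^\dagger$. In particular $p\ne0$, and

$$u=\frac{xW^\dagger+Z}{\sqrt{1+x^2}}\quad\text{for some }x>0,\qquad Z=\frac{W^\ddagger-cW^\dagger}{\bar c}.$$

Put $x_0=c/\bar c$ and $\kappa(x)=(1+x)^k-x^k$. Minimizing $e$ over the two readouts gives

$$\frac12\Big(1-c^{2k}-\bar c^{2k}\frac{\kappa(xx_0)^2}{\kappa(x^2)}\Big).$$

With $\Lambda(y)=\log\kappa(\exp y)$, stationarity in $x$ reads

$$\Lambda'(\log xx_0)=\Lambda'(\log x^2).$$

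The polynomial $\kappa$ has nonnegative coefficients and at least two terms, so $\Lambda$ is strictly convex. Thus $x=x_0$, which means $u=W^\ddagger$, $h=1$ and $\ell=0$. Therefore $e\to0$.

### Proof of Theorem 3

Any sequence $\lambda\to0$ has a subsequence along which the exit states converge. Apply Phase 2 to the limit and use continuous dependence on a finite time interval. It follows that, for every $\delta'>0$ and all small $\lambda$, there is a time $\tau_1\ge1/\delta'$ with $e(\tau_1)\le\delta'$. Up to that time, $|a|\le C(k)$ and the rows of $J$ stay away from zero.

The old units have then moved by $O(\lambda)$, so (1) gives $\epsilon^\dagger\le CL\lambda^2$ on $[0,\tau_1]$. Choose $\delta'$ and $\lambda$ small and add the unpaired blocks. Lemma 6, with $\alpha=\tau_1/\eta$, completes the proof. ∎

## Appendix E: Results for the Error-Function Activation

### Proof of Theorem 5(a)

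The equations and their initial condition are invariant under a simultaneous permutation of the old units and of the features of both teachers. By uniqueness, so is the solution. Each adapter row therefore has the same overlap with all rows of $W^\ddagger$, and likewise with all rows of $W^\dagger$.

Let $\zeta_m=(W^\ddagger_m-cW^\dagger_m)\cdot\xi/\bar c$, and let $\bar\zeta$ be their average. The differences $\zeta_m-\bar\zeta$ are jointly independent of $W^\dagger\xi$, $\bar\zeta$ and the adapter fields. Hence

$$\epsilon^\ddagger(\tau)\ge\tfrac12\,\mathbb E\operatorname{Var}(y^\ddagger\mid W^\dagger\xi,\bar\zeta).$$

The right side is positive because $M\ge2$ and $g'$ is not constant. ∎

### Proof of Theorem 5(b)

**Symmetric states.** By permutation symmetry, $A=XW^\ddagger+X'(W^\dagger-cW^\ddagger)$ at all times, where $X$ and $X'$ are combinations of $I$ and $\mathbf 1\mathbf 1^T$. All rows have the same norm $|a|$. Define

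$$\hat A=\frac{\sqrt2\,A}{\sqrt{1+|a|^2}},\qquad Q=\hat A\hat A^T,\qquad R=\hat A(W^\ddagger)^T .$$

Let $q,q'$ and $r,r'$ be the diagonal and off-diagonal entries of $Q$ and $R$. The eigenvalues of $R$ on $\mathbf 1$ and $\mathbf 1^\perp$ are $S=r+(M-1)r'$ and $D=r-r'$.

With the leak closed, the formula of Saad and Solla gives

$$\epsilon^\ddagger=\frac1\pi\sum_{m,l}\Big[\arcsin\frac{Q_{ml}}2-2\arcsin\frac{R_{ml}}2+\arcsin\frac{\delta_{ml}}2\Big].$$

Put $\chi(x)=(1-x^2/4)^{-1/2}$, applied entrywise to matrices. The gradient in $\hat A$ is proportional to

$$\chi[Q]\hat A-\chi[R]W^\ddagger. \tag{14}$$

The gradient in $A$ is a positive multiple of (14), plus a scalar multiple of $\hat A$ that vanishes when (14) does.

**Claim.** *Suppose that $S>0$, $D\ge0$ and $\epsilon^\ddagger<\frac12\|y^\ddagger\|^2$. With the leak closed, the flow converges to the plateau $\hat A=M^{-1}\mathbf 1\mathbf 1^TW^\ddagger$ if $D=0$, and to $A=W^\ddagger$ if $D>0$.*

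*Invariant signs.* At $S=0$, equation (14) gives $\dot S>0$. Multiplied by $(W^\ddagger)^T$, the matrix (14) has eigenvalue

$$(\chi(q)-\chi(q'))D-(\chi(r)-\chi(r'))$$

on $\mathbf 1^\perp$. Let $D_X$ be the eigenvalue of $X$ on $\mathbf 1^\perp$, which is a positive multiple of $D$. Then $\dot D_X=\beta D_X$ for a continuous function $\beta$ of the state, so the sign of $D$ is preserved. At the plateau, $\beta$ is a positive multiple of $\chi'(1/M)>0$. A trajectory with $D>0$ therefore cannot converge to the plateau.

*Boundedness.* The radial derivative of the error has the sign of

$$q\chi(q)+(M-1)q'\chi(q')+O(1).$$

As $|a|\to\infty$ we have $q\to2$, and this expression tends to $+\infty$ unless $q'$ approaches $-2$. Since $q'\ge-q/(M-1)$, the exception requires $M=2$ and a student output tending to zero in $L^2$. The assumed error bound excludes this. The trajectory is thus bounded, and its limit set is a connected set of critical points.

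*Critical points.* At a critical point with $S,D\ge0$, we have $S>0$, since $\dot S>0$ at $S=0$. Either $\chi[Q]$ is invertible or all rows of $A$ coincide. In both cases (14) gives $\hat A=RW^\ddagger$.

Write $\arcsin(x/2)=\sum_{j\text{ odd}}\gamma_jx^j$ with $\gamma_j>0$. Let $\mathsf T_j$ be the sum of the $j$-th tensor powers of the standard basis vectors of $\mathbb R^M$. Then

$$\epsilon^\ddagger=\frac1\pi\sum_j\gamma_j\,\big|(R^{\otimes j}-I)\mathsf T_j\big|^2 .$$

Replace $R$ by the matrix power $R^x$ and differentiate at $x=1$. An eigenvalue $\nu\ge0$ of $R^{\otimes j}$ contributes a nonnegative multiple of $\nu(\nu-1)\log\nu$, which is positive unless $\nu\in\{0,1\}$. At a critical point, all contributions must vanish.

The term $j=1$ forces $S=1$. The tensor $\mathsf T_3$ has a nonzero component in $\mathbf 1\otimes\mathbf 1^\perp\otimes\mathbf 1^\perp$, where the eigenvalue is $SD^2$. Hence $D\in\{0,1\}$. These two points are the plateau and the teacher, which proves the claim.

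**Opening the leak.** Starting from $A=0$, the hypotheses of the claim hold at every positive time, with $D=0$. The flow therefore approaches the plateau. Let $\bar a$ be the common adapter row at the plateau and $f_0$ the corresponding output.

With the leak open at this state,

$$\dot A_m=-\mathbb E[\Delta\,g'(\bar a\cdot\xi)\xi]+\lambda^2\,\mathbb E[(y^\ddagger-f_0)g'(W^\dagger_m\cdot\xi)\xi]+O(\lambda^3).$$

The first term does not depend on $m$. Differentiating the arcsine formula shows that the second expectation equals

$$\frac1\pi\Big(I-\tfrac12W^\dagger_m\otimes W^\dagger_m\Big)\sum_p\big[\chi(c\delta_{mp})-\chi(c/M)\big]W^\ddagger_p .$$

Since $D_X=(A_1-A_2)\cdot W^\ddagger_1$, we obtain

$$\dot D_X=\frac{\lambda^2}\pi\Big[\chi(c)-1-\frac{c^2}2\big(\chi(c)-\chi(c/M)\big)\Big]+O(\lambda^3).$$

The bracket is at least $(1-c^2/2)(\chi(c)-1)>0$. For small $\lambda$, it follows that $\dot D_X>0$ in a neighbourhood of the plateau.

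Open the leak once the flow is sufficiently close to the plateau, and close it shortly afterwards. At that point $D>0$, and the other hypotheses of the claim still hold. Hence $A\to W^\ddagger$. The old rows differ from $W^\dagger$ by $O(\lambda)$ during the window and equal $W^\dagger$ outside it. Lemma 6 gives the statement for SGD. ∎
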